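# The Statistical Price of Sparsity in Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support vector regression discards the observations that fall inside a tube around the fitted function. A wide tube leaves few support vectors but can make the fit less accurate. We determine the optimal trade-off over Sobolev classes, including the asymptotic constant. For any convex loss, kernel and convex regularizer, a machine that keeps $s$ of $n$ observations as support vectors has risk at least Pinsker's minimax risk at information level $nJ(s/n)$. Here $J(\nu)$ is the largest Fisher information carried by a fraction $\nu$ of the noise distribution. Hence, whenever the Fisher information is finite, the minimax rate requires linearly many support vectors. For Gaussian noise and $\operatorname{polylog}(n)\le s=o(n)$, we show that $s$ support vectors are worth asymptotically $2s\log(n/s)$ ordinary observations, and that Vapnik's $\epsilon$-insensitive loss attains this limit. When $s/n$ is fixed, a truncated quadratic loss attains the bound. The order of the Gaussian lower bound persists under data-driven selection among exponentially many machines.

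## 1 Introduction

Support vector regression (SVR) fits a function $g$ in a reproducing kernel Hilbert space by minimizing

$$
\frac1n\sum_{i=1}^n\big(|Y_i-g(X_i)|-\epsilon\big)_+ +\lambda\|g\|_K^2 \tag{1}
$$

(Vapnik, 1995). The solution is determined by the observations on or outside the tube of half-width $\epsilon$. The number of these *support vectors* governs the cost of storing and evaluating the predictor. Steinwart and Christmann (2008) identified their asymptotic fraction for fixed $\epsilon$ and pointed to a trade-off between sparsity and accuracy.

To our knowledge, the optimal form of this trade-off has remained open. How accurate can a machine with $s$ support vectors be? Can it attain the minimax rate with $s=o(n)$? Could another loss do better than (1) with the same budget?

We answer these questions for regression functions of Sobolev smoothness $m>d/2$ in dimension $d$. Let $\mathcal R(n,s)$ be the smallest worst-case squared $L^2$ risk among machines with at most $s$ support vectors in expectation. For $N(0,\sigma^2)$ noise and $\operatorname{polylog}(n)\le s=o(n)$, we prove

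$$
\mathcal R(n,s)\sim P_{m,d}\left(\frac{\sigma^2}{2s\log(n/s)}\right)^{\frac{2m}{2m+d}}, \tag{2}
$$

where $P_{m,d}$ is Pinsker's constant. Problem (1), with an explicit kernel, attains (2). Thus Vapnik's loss is asymptotically optimal among sparse machines, yet its effective sample size exceeds that of a random subsample of size $s$ by only a logarithmic factor.

The lower bound does not analyze any particular objective. Given the support vectors, the discarded observations are independent draws from the region in which the machine ignores data. This yields an identity for the Fisher information in the support vectors. Although the whole sample is used to select them, the selection adds at most one parameter's worth of information, which is negligible in a nonparametric model.

### 1.1 Related work

Steinwart (2003) proved linear lower bounds on the number of support vectors in noisy classification, and Bartlett and Tewari (2007) related sparsity to the estimation of conditional probabilities. In regression, the closest results are those of Steinwart and Christmann (2008) and Smola et al. (1998). The latter computed the efficiency of the $\epsilon$-insensitive loss for a location parameter at fixed $\epsilon$; the quantity $J_{\rm V}$ below comes from that calculation. Xiang et al. (2012) obtained learning rates for shrinking tubes. These works study given losses. We optimize over all machines under a sparsity budget, and allow the fraction of support vectors to vanish.

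Our abstraction of a support vector machine is that of violator spaces (Gärtner et al., 2008) and of compression with the preference and non-associativity properties (Campi and Garatti, 2023). Formula (S1) and the tail bound (S9) are familiar from scenario optimization and stable compression (Campi and Garatti, 2008; Bousquet et al., 2020). Theorem 3.1 is a fixed-sample relative of the variance identities for Poisson hulls of Baldin and Reiß (2016) and Last and Molchanov (2022). Zheng and Gastwirth (2000) studied the Fisher information in selected order statistics. The truncated quadratic loss appears in work on data censoring by Berberidis et al. (2016).

We use Pinsker's (1980) weights and the van Trees approach to sharp constants (Belitser and Levit, 1995; Gill and Levit, 1995). The upper bound uses the convexity argument of Hjort and Pollard (1993).

### 1.2 Notation

We write $\|\cdot\|$ for the $L^2$ norm on the unit torus $\mathbb T^d$, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ for random variables. The relation $a\sim b$ means $a/b\to1$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or on the regression function. All limits are taken as $n\to\infty$.

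Sections 2–5 state the results, and the Appendix contains the proofs.

## 2 Problem Formulation

### 2.1 Regression setup and assumptions

We observe a sample $S$ of $n$ independent copies $Z_i=(X_i,Y_i)$ of

$$
Y=f(X)+\xi ,
$$

where $X$ is uniform on $\mathbb T^d$ and $\xi$ is independent of $X$ with a fixed density $p$. The lower and upper bounds use the following assumptions, respectively.

**Assumption 2.1 (Finite information).** The density $p$ is absolutely continuous, and its score $\Lambda=-p'/p$ satisfies $I:=\mathbb E\Lambda(\xi)^2<\infty$.

**Assumption 2.2 (Log-concavity).** The density $p$ is symmetric and log-concave.

Let $(\varphi_j)_{j\in\mathbb Z^d}$ be the real Fourier basis, with cosines and sines paired so that $\varphi_j^2+\varphi_{-j}^2\equiv2$. Fix $m>d/2$, set $a_j=(1+|j|^2)^{m/2}$, and define

$$
\mathcal F=\Big\{f=\sum_j\theta_j\varphi_j:\ \sum_j a_j^2\theta_j^2\le1\Big\}.
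$$

For $N>0$, let $t\in(0,1)$ solve $\sum_j a_j(1-ta_j)_+=Nt$. Pinsker's weights, dimension and risk are

$$
l_j=(1-ta_j)_+,\qquad D=\#\{j:l_j>0\},\qquad
\Pi(N)=\frac1N\sum_j l_j=t^2+\frac1N\sum_j l_j^2 . \tag{3}
$$

Comparison of the sums with integrals gives, as $N\to\infty$,

$$
D\asymp N^{\frac d{2m+d}},\qquad t^2\asymp\frac DN,\qquad
\sum_j\min\{t,a_j^{-1}\}^2\lesssim Dt^2,\qquad
\Pi(N)\sim P_{m,d}N^{-\frac{2m}{2m+d}} . \tag{4}
$$

The quantity $\Pi(N)$ is the asymptotic minimax risk over $\mathcal F$ in white noise of variance $1/N$ (Pinsker, 1980).

### 2.2 Support schemes

**Definition 2.3 (Support scheme).** A *support scheme* is a measurable map $\kappa$ that assigns a subset $\kappa(S)\subseteq S$ to every finite set $S$ of observations and has the following property. With $W_B=\{z:\kappa(B\cup\{z\})=B\}$, for all $B\subseteq S$,

$$
\kappa(S)=B\quad\Longleftrightarrow\quad \kappa(B)=B\ \text{ and }\ S\setminus B\subseteq W_B . \tag{5}
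$$

For SVR, $W_B$ is, up to a null set, the open tube around the function fitted to $B$.

More generally, let $\Omega$ and $\ell(z,\cdot)$ be convex, lower semicontinuous functions on a Hilbert space. Suppose that

$$
\Phi_S(w)=\Omega(w)+\sum_{z\in S}\ell(z,w)
$$

has a finite, attained minimum for every finite $S$, and let $\widehat w(S)$ be its minimizer of least norm. Call $z$ *inactive* at $w$ if $\ell(z,\cdot)$ is finite and constant near $w$. The functions $\Omega$ and $\ell$ may depend on $n$, but are held fixed when observations are added or deleted. We assume measurability throughout.

**Proposition 2.4 (Convex machines are support schemes).** *Let $\kappa(S)$ consist of the points of $S$ that are active at $\widehat w(S)$. Then $\kappa$ is a support scheme, and $\widehat w(S)=\widehat w(\kappa(S))$.*

This covers arbitrary kernels, convex losses and convex regularizers. It also covers offsets, and tube widths that are optimized within the program.

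In problem (1), the active points are almost surely those with nonzero dual coefficient. Indeed, an active point with zero coefficient lies on the boundary of the tube fitted without it, and this has probability zero.

We define

$$
\mathcal R(n,s)=\inf_{\kappa,\widehat f}\ \sup_{f\in\mathcal F}\mathbb E_f\|\widehat f-f\|^2 .
$$

The infimum is over support schemes with $\sup_{f\in\mathcal F}\mathbb E_f|\kappa(S)|\le s$ and over all estimators that are functions of $\kappa(S)$. In particular, any refitting on the support vectors is allowed.

## 3 Lower Bound on the Prediction Error

The score of a statistic is the conditional expectation of the full score given that statistic. The next theorem therefore computes the Fisher information in the support vectors.

**Theorem 3.1 (Information in the support vectors).** *Let $S$ consist of $n$ independent draws from an atomless law $P$, and let $B=\kappa(S)$ for a support scheme $\kappa$. Let $(u_j)$ be centered, orthogonal functions in $L^2(P)$ with $\int u_j^2\,dP=I$, and put $T_j=\mathbb E[\sum_{i}u_j(Z_i)\mid B]$. Then*

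$$
\mathbb E T_j^2=\mathbb E\sum_{z\in B}u_j(z)^2+\Gamma_j,
\qquad \Gamma_j\ge0,\qquad \sum_j\Gamma_j\le I\,\mathbb E|B| .
$$

The bound on $\sum_j\Gamma_j$ does not grow with the number of parameters. The main term is controlled by

$$
J(\nu)=\sup\big\{\mathbb E[w(\xi)\Lambda(\xi)^2]:\ 0\le w\le1,\ \mathbb E w(\xi)\le\nu\big\}.
$$

Note that $\nu I\le J(\nu)\le I$.

**Theorem 3.2 (Lower bound for every machine).** *Under Assumption 2.1, if $s\le n$ and $s\to\infty$, then*

$$
\mathcal R(n,s)\ge(1-o(1))\,\Pi\big(nJ(s/n)\big).
$$

**Corollary 3.3 (The minimax rate excludes sublinear sparsity).** *Under Assumption 2.1, if $s=o(n)$, then $n^{2m/(2m+d)}\mathcal R(n,s)\to\infty$.*

## 4 Optimal Sparse Machines

### 4.1 Estimator and prediction error

Put $\nu=s/n$, and choose $\epsilon$ so that $\mathbb P(|\xi|>\epsilon)=\nu$. Given $N$, define the translation-invariant kernel

$$
K(x,x')=\sum_j\frac{l_j}{1-l_j}\varphi_j(x)\varphi_j(x').
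$$

Its Hilbert space is $V=\operatorname{span}\{\varphi_j:l_j>0\}$, with $\|g\|_K^2=\sum_j(l_j^{-1}-1)g_j^2$. For a loss $\rho$ and $\mu>0$, let

$$
\widehat g=\operatorname*{argmin}_{g\in V}\ \frac1n\sum_{i=1}^n\rho\big(Y_i-g(X_i)\big)+\frac\mu2\|g\|_K^2 . \tag{6}
$$

Let $\widehat f$ be $\widehat g$ clipped at $\pm\sup_{f\in\mathcal F}\|f\|_\infty$. For both losses below, the set of support vectors is $B=\{Z_i:|Y_i-\widehat g(X_i)|\ge\epsilon\}$.

**Theorem 4.1 (The $\epsilon$-insensitive loss).** *Suppose Assumption 2.2 holds and $\limsup\nu<1$. Take*

$$
\rho(r)=(|r|-\epsilon)_+,\qquad \mu=2p(\epsilon),\qquad N=nJ_{\rm V}(\nu),\quad\text{where } J_{\rm V}(\nu)=\frac{4p(\epsilon)^2}{\nu}.
$$

*If*

$$
N^{\frac{2d}{2m+d}}\log n=o(s), \tag{7}
$$

*then*

$$
\sup_{f\in\mathcal F}\mathbb E_f|B|\le(1+o(1))\,s,\qquad
\sup_{f\in\mathcal F}\mathbb E_f\|\widehat f-f\|^2\le(1+o(1))\,\Pi(N). \tag{8}
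$$

**Theorem 4.2 (A fixed fraction of support vectors).** *Suppose $\xi\sim N(0,\sigma^2)$ and $\nu\in(0,1)$ is fixed. Then (8) holds with*

$$
\rho(r)=\tfrac12(r^2-\epsilon^2)_+,\qquad \mu=\sigma^2J(\nu),\qquad N=nJ(\nu).
$$

### 4.2 The exact trade-off

Combining the upper bounds with Theorem 3.2 gives the main result.

**Corollary 4.3 (Optimal trade-off).**

*(i) Let $p(x)\propto\exp(-|x/\sigma|^\beta/\beta)$ with $\beta\ge1$. If $(\log n)^A\le s=o(n)$ for some $A>(2m+5d)/(2m-d)$, then*

$$
\mathcal R(n,s)\sim\Pi\Big(\sigma^{-2}s\,\big(\beta\log(n/s)\big)^{2-2/\beta}\Big),
$$

*and the $\epsilon$-insensitive loss attains this risk.*

*(ii) Let $\xi\sim N(0,\sigma^2)$ and fix $\nu\in(0,1)$. With $z$ the upper $\nu/2$ quantile and $\phi$ the density of $N(0,1)$,*

$$
\mathcal R(n,\nu n)\sim\Pi\big(\sigma^{-2}n\,(\nu+2z\phi(z))\big).
$$

*(iii) Let $p(x)\propto(1-x^2)_+^{\gamma-1}$ with $\gamma>2$. If $s\le n$ and $N=s^{1-2/\gamma}n^{2/\gamma}$ satisfies (7), then $\mathcal R(n,s)\asymp N^{-2m/(2m+d)}$.*

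Part (i) with $\beta=2$ is (2). With $\beta=1$, it shows that under Laplace noise, $s$ support vectors are worth only $s$ ordinary observations. By part (ii), the best Gaussian machine that keeps 10% of the sample retains about 44% of the information.

**Remark 4.4 (The role of finite information).** For uniform noise on $[-1,1]$, Theorem 4.1 has $N=n^2/s$. Taking $s=n^{1-\delta}$ with $\delta>0$ small gives a sparse machine with risk $o(n^{-2m/(2m+d)})$. Assumption 2.1 therefore cannot be dropped from Corollary 3.3.

## 5 Data-Driven Tuning

Cross-validation uses the discarded observations, so a tuned machine need not be a support scheme. For Gaussian noise, the next result shows that selection from a finite list cannot improve the order in (2), even when an oracle selects.

**Theorem 5.1 (Simultaneous lower bound).** *Let $\xi\sim N(0,\sigma^2)$ and $1\le s\le n$. Put $N=s\log(en/s)$ and $D_*=N^{d/(2m+d)}$, and suppose $D_*\le s$. There are $c,C>0$, depending only on $m,d,\sigma$, with the following property. Let $\kappa_1,\dots,\kappa_R$ be support schemes with $\log R\le cD_*$, and let $\widehat f_r$ be a function of $\kappa_r(S)$. Then, for some $f\in\mathcal F$, with probability at least $1-Ce^{-cD_*}$, every $r\le R$ satisfies*

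$$
|\kappa_r(S)|>s\qquad\text{or}\qquad\|\widehat f_r-f\|^2\ge cN^{-\frac{2m}{2m+d}} .
$$

When $s$ grows as a power of $n$, this covers every polynomial-size grid of kernels, losses, tube widths and penalties.

## 6 Discussion

The accuracy of a support vector machine is limited by the Fisher information in the part of the noise distribution that it keeps. For exponential-power noise, including Gaussian noise, the $\epsilon$-insensitive loss extracts asymptotically all of this information in the sparse regime.

The lower bound concerns predictors determined by their support vectors. It does not apply to short kernel expansions whose coefficients use the whole sample, such as Nyström estimators, which can attain minimax rates with sublinearly many terms (Rudi et al., 2015). Corollary 3.3 thus separates sparsity produced by a loss from sparsity imposed on the expansion.

We have not shown that Theorem 3.2 is sharp for every noise law, or for budgets that violate (7). The optimal machines also use knowledge of $m$ and $p$. Adaptation with the exact constant remains open.

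## Appendix S1. Proofs of Main Results

### S1.1 Proof of Proposition 2.4: Convex machines are support schemes

Suppose two convex functions differ by a constant near $w$. Then $w$ minimizes one if and only if it minimizes the other. In that case their sets of minimizers are convex and agree near $w$. Hence $w$ is the least-norm minimizer of both or of neither.

Let $\kappa(S)=B$ and $B\subseteq S'\subseteq S$. The difference $\Phi_S-\Phi_{S'}$ is constant near $\widehat w(S)$, so $\widehat w(S')=\widehat w(S)$ and $\kappa(S')=B$. This proves the forward implication in (5) and the last claim.

Conversely, suppose the right side of (5) holds. For $z\in S\setminus B$, the preceding paragraph gives $\widehat w(B\cup\{z\})=\widehat w(B)$, and $z$ is inactive there. Thus $\Phi_S-\Phi_B$ is constant near $\widehat w(B)$. It follows that $\widehat w(S)=\widehat w(B)$ and $\kappa(S)=B$. ∎

### S1.2 Proof of Theorem 3.1: Information in the support vectors

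***Step 1: the law of the support vectors.*** The observations are almost surely distinct. List the elements of $B$ in the order of their indices. Applying (5) to each index set of size $k$ shows that the law of $B$ on $k$-tuples is

$$
\binom nk\,\mathbf 1\{\kappa(B)=B\}\,P(W_B)^{n-k}\,P^{\otimes k}(dB). \tag{S1}
$$

It also shows that, given $B$, the other observations are independent with law $P(\cdot\mid W_B)$. Below, terms multiplied by $n-|B|$ are zero when $|B|=n$.

***Step 2: the identity.*** Let $\bar u_j$ and $\overline{u_j^2}$ be the means of $u_j$ and $u_j^2$ under $P(\cdot\mid W_B)$. The law of total variance for $\sum_iu_j(Z_i)$ gives

$$
nI=\mathbb ET_j^2+\mathbb E\big[(n-|B|)(\overline{u_j^2}-\bar u_j^{\,2})\big].
$$

Conditioning $\sum_iu_j(Z_i)^2$ on $B$ gives

$$
nI=\mathbb E\sum_{z\in B}u_j(z)^2+\mathbb E\big[(n-|B|)\overline{u_j^2}\big].
$$

Subtracting proves the identity, with $\Gamma_j=\mathbb E[(n-|B|)\bar u_j^{\,2}]\ge0$.

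***Step 3: the remainder.*** Since the $u_j$ are centered, Bessel's inequality applied to $\mathbf 1_{W_B}-P(W_B)$ gives

$$
\sum_j\bar u_j^{\,2}\le I\,\frac{1-P(W_B)}{P(W_B)} .
$$

Now $(n-k)\binom nk=n\binom{n-1}k$, and (S1) for sample size $n-1$ has total mass one. Therefore $\mathbb E[(n-|B|)/P(W_B)]\le n$, and

$$
\sum_j\Gamma_j\le I\big(n-\mathbb E(n-|B|)\big)=I\,\mathbb E|B| .\qquad∎
$$

### S1.3 Proof of Theorem 3.2: Lower bound for every machine

Put $N=nJ(s/n)$, so that $N\ge Is\to\infty$. All sums in this proof run over the symmetric index set $\{j:l_j>0\}$.

***Step 1: a prior supported on $\mathcal F$.*** Let $v_j=l_j/(Nta_j)$. By (3) and (4),

$$
\sum_ja_j^2v_j=1,\qquad N+\frac1{v_j}=\frac N{l_j},\qquad
\max_ja_j^2v_j\le\frac1{Nt^2}\to0 . \tag{S2}
$$

Fix $\delta\in(0,1)$, and let $\pi_0$ be the density of independent $N(0,(1-\delta)v_j)$ coordinates. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1-\delta/2]$ and zero on $[1,\infty)$. Define the probability density

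$$
\pi(\theta)=Z_0^{-1}\chi\Big(\sum_ja_j^2\theta_j^2\Big)^2\pi_0(\theta).
$$

Under $\pi_0$, the argument of $\chi$ has mean $1-\delta$ and variance at most $2\max_ja_j^2v_j$. Hence $Z_0\to1$. Differentiation gives

$$
\int\frac{(\partial_j\pi)^2}{\pi}
\le\frac{(1+4\|\chi'\|_\infty a_j^2v_j)^2}{Z_0(1-\delta)v_j}
\le\frac{C_n}{v_j},
$$

where $C_n\ge1$ does not depend on $j$ and $C_n\to(1-\delta)^{-1}$.

***Step 2: the van Trees argument.*** Draw $\theta$ from $\pi$, and then draw $S$ with regression function $f_\theta=\sum_j\theta_j\varphi_j$. For each $\theta$, the scores

$$
u_j(x,y)=\Lambda(y-f_\theta(x))\varphi_j(x)
$$

satisfy the hypotheses of Theorem 3.1.

Let $\widehat\theta_j$ be the Fourier coefficients of $\widehat f$, truncated to $[-1,1]$. Truncation does not increase their errors. The likelihood is absolutely continuous in $\theta_j$ and $\pi$ has compact support, so integration by parts gives

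$$
\mathbb E\Big[(\widehat\theta_j-\theta_j)\Big(\partial_j\log\pi(\theta)+\sum_iu_j(Z_i)\Big)\Big]=1 .
$$

Because $\widehat\theta_j$ is a function of $B$, the sum may be replaced by its conditional expectation $T_j$ given $(\theta,B)$. Also $\mathbb E[T_j\mid\theta]=0$. Cauchy–Schwarz and Theorem 3.1, averaged over $\theta$, yield

$$
\mathbb E(\widehat\theta_j-\theta_j)^2\ge\frac1{C_n(v_j^{-1}+A_j+\Gamma_j)}, \tag{S3}
$$

where $A_j=\mathbb E\sum_{z\in B}u_j(z)^2$ and $\sum_j\Gamma_j\le Is\le N$.

***Step 3: sum over frequencies.*** The function $w(\xi_1)=\mathbb P(Z_1\in B\mid\xi_1)$ has mean $\mathbb E|B|/n\le s/n$. Since $\varphi_j^2+\varphi_{-j}^2=2$, exchangeability gives

$$
\tfrac12(A_j+A_{-j})=n\,\mathbb E[w(\xi_1)\Lambda(\xi_1)^2]\le N .
$$

Put $\Gamma_j'=(\Gamma_j+\Gamma_{-j})/2$. Apply Jensen's inequality to each pair $\pm j$ in (S3), and then use (S2):

$$
C_n\,\mathbb E\|\widehat f-f_\theta\|^2
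\ge\sum_j\frac1{N/l_j+\Gamma_j'}
\ge\sum_j\Big(\frac{l_j}N-\frac{\Gamma_j'}{N^2}\Big)
\ge\Pi(N)-\frac1N .
$$

By (4), $1/N=o(\Pi(N))$. Let $n\to\infty$ and then $\delta\downarrow0$. ∎

### S1.4 Proof of Corollary 3.3: The minimax rate excludes sublinear sparsity

Since $\mathcal R(n,s)$ is nonincreasing in $s$, we may assume $s\ge\sqrt n$. For every $M>0$,

$$
J(\nu)\le M\nu+\mathbb E\big[\Lambda(\xi)^2\mathbf 1\{\Lambda(\xi)^2>M\}\big].
$$

Thus $J(s/n)\to0$. Apply Theorem 3.2 and (4). ∎

### S1.5 Proofs of Theorems 4.1 and 4.2: Optimal sparse machines

**Proof strategy.** Near Pinsker's smoothing of $f$, the objective is close to a quadratic whose minimizer has risk at most $\Pi(N)$. Convexity transfers this bound to $\widehat g$. A uniform bound on $\widehat g-f$ then controls the number of support vectors.

For either loss, define

$$
\psi=\rho',\qquad v=\mathbb E\psi(\xi)^2,\qquad Q(u)=\mathbb E\rho(\xi-u),\qquad
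H(\xi,u)=\rho(\xi-u)-\rho(\xi)+\psi(\xi)u .
$$

The variable $\psi(\xi)$ is symmetric, so $Q'(0)=0$ and $\mathbb EH(\xi,u)=Q(u)-Q(0)$.

In Theorem 4.1, $v=\nu$ and $Q''(u)=p(\epsilon+u)+p(\epsilon-u)$. In Theorem 4.2, $v=\sigma^4J(\nu)$ and $Q''(0)=\mathbb E[\psi(\xi)\xi]/\sigma^2=v/\sigma^2$. Condition (7) holds automatically in the second case because $m>d/2$. In both cases,

$$
\mu=Q''(0),\qquad N=n\mu^2/v,\qquad nv\asymp s .
$$

Set $h=2p(\epsilon)/\nu$, the hazard rate of $\xi$ at $\epsilon$. A log-concave law has nondecreasing hazard rate, so $h\ge2p(0)$. In Theorem 4.1 we have $N=sh^2\gtrsim s$. Hence, in both theorems, $N\to\infty$ and $D^2\log n=o(s)$.

**Lemma S1.1 (Local behavior of the loss).** *Let $0<b\lesssim t\sqrt{D\log n}$. There are $\delta_n\to0$ and uniformly bounded functions $\omega=\omega_n\ge0$ such that, for large $n$ and $|u|,|u'|\le b$:*

*(a) $|Q''(u)-\mu|\le\delta_n\mu$;*

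*(b) $|H(\xi,u)-H(\xi,u')|\le\omega(\xi)|u-u'|$, and $\mathbb E\omega(\xi)^2\le\delta_nv$;*

*(c) $\mathbb P(|\xi|\ge\epsilon-b)\le(1+\delta_n)\nu$.*

*Proof.* Consider Theorem 4.1. By (4), $(hb)^2\lesssim D^2\log n/s\to0$. In particular $b\to0$, while $\epsilon$ is bounded away from zero.

Let $\bar F(x)=\mathbb P(\xi>x)$ and $U=-\log p$. Since $p$ is nonincreasing on $[0,\infty)$, for large $n$,

$$
\bar F(\epsilon+b)\ge(1-hb)\bar F(\epsilon)\ge\bar F(\epsilon)/2>0 .
$$

Convexity of $U$ gives $U'(x)\le p(x)/\bar F(x)$ for its right derivative in the interior of the support. Hence $0\le U'\le U'(\epsilon+b)\le2h$ on $[0,\epsilon+b]$, and

$$
e^{-2hb}\le\frac{p(\epsilon+u)}{p(\epsilon)}\le e^{2hb},\qquad|u|\le b .
$$

This proves (a). Since $\partial_uH(\xi,u)=\psi(\xi)-\psi(\xi-u)$ almost everywhere, we may take $\omega(\xi)=\mathbf 1\{||\xi|-\epsilon|\le b\}$. Its mean is at most $2hb\,e^{2hb}\nu$, which proves (b) and (c).

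In Theorem 4.2, $\epsilon$ is fixed, $b\to0$, and $Q''$ is continuous. Take $\omega(\xi)=b+\epsilon\mathbf 1\{||\xi|-\epsilon|\le b\}$. ∎

***Step 1: quadratic expansion.*** Fix $f=\sum_j\theta_j\varphi_j\in\mathcal F$. All bounds below are uniform in $f$. Put $g_0=\sum_jl_j\theta_j\varphi_j$ and $u_0=g_0-f$. Since $1-l_j=\min\{1,ta_j\}$, Cauchy–Schwarz and (4) give

$$
\|u_0\|\le t,\qquad\|u_0\|_\infty\le C_0t\sqrt D .
$$

For $e\in V$, let $\|e\|_*^2=\|e\|^2+\|e\|_K^2=\sum_je_j^2/l_j$. The vector $\varphi(x)=(\varphi_j(x))_{l_j>0}$ has squared length $D$ at every $x$. Hence $\|e\|_\infty\le\sqrt D\|e\|_*$.

Define

$$
\zeta_j=\frac1{n\mu}\sum_i\psi(\xi_i)\varphi_j(X_i),\qquad e^\circ=\sum_jl_j\zeta_j\varphi_j .
$$

The $\zeta_j$ are centered with variance $1/N$, so (3) gives

$$
\mathbb E\|g_0+e^\circ-f\|^2\le t^2+\frac1N\sum_jl_j^2=\Pi(N). \tag{S4}
$$

Let $\mu F(e)$ be the objective in (6) at $g_0+e$ minus its value at $g_0$. The convex function $F$ is minimized at $\widehat e=\widehat g-g_0$. Since $g_0$ minimizes $\|g-f\|^2+\|g\|_K^2$ over $V$,

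$$
F(e)=\tfrac12\|e-e^\circ\|_*^2-\tfrac12\|e^\circ\|_*^2+\operatorname{Rem}(e), \tag{S5}
$$

where

$$
\operatorname{Rem}(e)=\frac1{n\mu}\sum_i\big[H(\xi_i,(u_0+e)(X_i))-H(\xi_i,u_0(X_i))\big]
-\tfrac12\big(\|u_0+e\|^2-\|u_0\|^2\big).
$$

***Step 2: moment bounds.*** Let $q_n=(2+m/d)\log n$, which is $o(s)$, and let $2\le q\le q_n$. For independent random signs $\varsigma_i$ and fixed Euclidean vectors $x_i$, the Khintchine–Kahane inequality states that

$$
\Big\|\,\Big|\sum_i\varsigma_ix_i\Big|\,\Big\|_q\le\Big(q\sum_i|x_i|^2\Big)^{1/2}.
$$

Bernstein's inequality gives

$$
\Big\|\sum_i\psi(\xi_i)^2\Big\|_{q/2}\lesssim nv,\qquad
\Big\|\sum_i\omega(\xi_i)^2\Big\|_{q/2}\lesssim\delta_nnv+q .
$$

For the first bound, $\psi^2\le1$ in Theorem 4.1, while $\psi(\xi)^2\le\xi^2$ and $v$ is fixed in Theorem 4.2.

Note that $\sqrt{Dnv}/(n\mu)=\sqrt{D/N}\asymp t$. Symmetry of the $\psi(\xi_i)$ therefore gives

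$$
\big\|\,\|e^\circ\|_*\big\|_q\le C_1t\sqrt q . \tag{S6}
$$

Set $C_2=\max\{1,6C_1\}$, $r_n=C_2t\sqrt{q_n}$ and $b=\sqrt D(C_0t+r_n)$. Lemma S1.1 applies to this $b$, and $\|u_0+e\|_\infty\le b$ whenever $\|e\|_*\le r_n$.

For $t\le r\le r_n$, let $\Delta(r)=\sup_{\|e\|_*\le r}|\operatorname{Rem}(e)|$. Part (a) of the lemma gives $|\mathbb E\operatorname{Rem}(e)|\le3\delta_nr^2$ on this ball.

For the centered part, apply symmetrization and the contraction principle in $L^q$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Each costs a factor of two. By part (b), the supremum of the centered part has $L^q$ norm at most

$$
\frac{4r}{n\mu}\Big\|\,\Big|\sum_i\varsigma_i\omega(\xi_i)\varphi(X_i)\Big|\,\Big\|_q
\lesssim rt\sqrt{q\,(\delta_n+q_n/s)} .
$$

Consequently, uniformly in $r$ and $q$,

$$
\|\Delta(r)\|_q\le o(1)\,\big(r^2+rt\sqrt q\big). \tag{S7}
$$

***Step 3: localization.*** Let $0<\alpha\le1/2$. We claim that

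$$
\|e^\circ\|_*\le r/2\ \text{ and }\ \Delta(r)<\alpha^2r^2/4
\quad\Longrightarrow\quad\|\widehat e-e^\circ\|_*<\alpha r . \tag{S8}
$$

Indeed, on the sphere $\|e-e^\circ\|_*=\alpha r$, equation (S5) gives $F(e)-F(e^\circ)\ge\alpha^2r^2/2-2\Delta(r)>0$. By convexity, the minimizer lies inside the sphere.

First take $q=2$ and $r=Mt$, with $M$ large and then $\alpha$ small. Equations (S6)–(S8) show that $\|\widehat e-e^\circ\|_*/t\to0$ in probability.

Next take $\alpha=1/2$ and $r=C_2t\sqrt q$. For large $n$, Markov's inequality in $L^q$ gives

$$
\mathbb P\big(\|\widehat e\|_*>C_2t\sqrt q\big)\le2\exp(-q),\qquad2\le q\le q_n .
$$

Let $G=\{\|\widehat e\|_*\le r_n\}$. Then $\mathbb P(G^c)\le2n^{-2-m/d}$. The last display and (S6) also show that $\mathbf 1_G\|\widehat e-e^\circ\|_*/t$ has a bounded fourth moment. Hence

$$
\mathbb E\big[\mathbf 1_G\|\widehat e-e^\circ\|_*^2\big]=o(t^2).
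$$

***Step 4: risk and sparsity.*** Clipping does not increase the error and makes it bounded. Since $D^2\le n$ for large $n$, we have $t^2\asymp D^{-2m/d}\ge n^{-m/d}$. The event $G^c$ therefore contributes $o(t^2)$ to the risk. Combining Step 3 with (S4) and $t^2\le\Pi(N)$ proves the second claim in (8).

On $G$, $\|\widehat g-f\|_\infty\le b$, so every support vector has $|\xi_i|\ge\epsilon-b$. Part (c) of the lemma gives

$$
\mathbb E|B|\le(1+\delta_n)s+n\mathbb P(G^c)=(1+o(1))s .\qquad∎
$$

### S1.6 Proof of Corollary 4.3: Optimal trade-off

In all three cases, both assumptions hold and $|\Lambda(x)|$ is nondecreasing in $|x|$. Hence $J(\nu)=2\int_\epsilon^\infty\Lambda^2p$.

In (i), $\Lambda(x)=\sigma^{-1}(x/\sigma)^{\beta-1}$ for $x>0$, and $\Lambda'/\Lambda^2\to0$ at infinity. L'Hôpital's rule gives

$$
\int_\epsilon^\infty\Lambda^ip\sim\Lambda(\epsilon)^{i-1}p(\epsilon),\qquad i=0,2,
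$$

as $\epsilon\to\infty$. It follows that $\log(1/\nu)\sim(\epsilon/\sigma)^\beta/\beta$ and

$$
J(\nu)\sim J_{\rm V}(\nu)\sim\nu\Lambda(\epsilon)^2\sim\sigma^{-2}\nu\big(\beta\log(1/\nu)\big)^{2-2/\beta}.
$$

Thus $N\lesssim s\log^2n$, and the condition on $A$ implies (7). Theorem 3.2 gives the lower bound. For the upper bound, apply Theorem 4.1 with budget $(1-\delta)s$, so that $\mathbb E|B|\le s$ for large $n$. This machine is a support scheme by Proposition 2.4. Let $\delta\downarrow0$.

In (ii), integration by parts gives $J(\nu)=\sigma^{-2}(\nu+2z\phi(z))$, which is continuous in $\nu$. Argue in the same way with Theorem 4.2.

In (iii), $\nu\asymp(1-\epsilon)^\gamma$ and $J(\nu)\asymp J_{\rm V}(\nu)\asymp(1-\epsilon)^{\gamma-2}$. Apply Theorem 3.2, and Theorem 4.1 with budget $s/2$. ∎

### S1.7 Proof of Theorem 5.1: Simultaneous lower bound

Put $L=\log(en/s)$, so that $N=sL$.

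**Lemma S1.2 (Change of measure).** *Let $B=\kappa(S)$ for a support scheme $\kappa$. Suppose $\|f\|_\infty\le\alpha\sigma$ and $\alpha^2L\le1$. There is an absolute constant $C$ such that every event $E$ determined by $B$ satisfies*

$$
\mathbb P_f(E,\ |B|\le s)\le e^{C\alpha^2N}\,\mathbb P_0(E)^{1/2}+e^{-s}.
$$

*Proof.* Cauchy–Schwarz applied to the full likelihood ratio gives $\mathbb P_f(E)\le e^{n\alpha^2/2}\mathbb P_0(E)^{1/2}$. We may therefore assume that $s/n$ is below a small absolute constant.

For $\tau\in[0,2]$, let $P_\tau$, with density $p_\tau$, be the law of one observation under the regression function $\tau f$. Write $k=|B|$ and $w_\tau=1-P_\tau(W_B)$. By (S1), the density of $B$ on $\{\kappa(B)=B\}$ is

$$
q_\tau(B)=\binom nk(1-w_\tau)^{n-k}\prod_{z\in B}p_\tau(z).
$$

Compare $q_1$ with the corresponding density for sample size $n'=\lceil n/2\rceil$. For $k\le s\le n/4$, we have $\binom nk/\binom{n'}k\le3^s$. Also $n-n'\ge n/3$. Hence

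$$
\mathbb P_f(k\le s,\ w_1>9s/n)\le3^se^{-3s}\le e^{-s}. \tag{S9}
$$

Now fix $B$ with $k\le s$ and $w_1\le9s/n$. A standard Gaussian variable $Z$ satisfies $\mathbb E[(1+Z^2)\mathbf 1_A]\le Cw\log(e/w)$ for every event $A$ of probability $w$. Differentiating the Gaussian density in $\tau$, and using Cauchy–Schwarz for the first derivative, gives

$$
|\dot w_\tau|\le C\alpha w_\tau\sqrt{\log(e/w_\tau)},\qquad
|\ddot w_\tau|\le C\alpha^2w_\tau\log(e/w_\tau).
$$

Either $w_\tau$ vanishes identically, or the first inequality shows that $\sqrt{\log(e/w_\tau)}$ is $C\alpha$-Lipschitz in $\tau$. Since $\alpha\sqrt L\le1$, in both cases $w_\tau\le Cs/n\le1/2$ on $[0,2]$. Therefore

$$
-\partial_\tau^2\log q_\tau(B)\le k\alpha^2+n\big(2|\ddot w_\tau|+4\dot w_\tau^2\big)\le C\alpha^2N .
$$

It follows that $q_1\le e^{C\alpha^2N}\sqrt{q_0q_2}$ at every such $B$. Integrate over those $B$ in $E$, apply Cauchy–Schwarz, and add (S9). ∎

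*Proof of Theorem 5.1.* By enlarging $C$, we may assume that $D_*$ is large.

We use the standard bump construction with the Varshamov–Gilbert bound (Tsybakov, 2009, Section 2.6). There are $c_1,c_2>0$ such that, for every sufficiently small fixed $\lambda>0$, the class $\mathcal F$ contains $M\ge e^{c_1D_*}$ functions $f_i$ with

$$
\|f_i\|_\infty\le\lambda D_*^{-m/d},\qquad
\|f_i-f_{i'}\|\ge2c_2\lambda D_*^{-m/d}\quad(i\ne i').
$$

These are signed sums of disjoint smooth bumps on about $D_*$ congruent cubes. Their Sobolev norms are bounded directly for integer $m$, and by interpolation otherwise.

Take $\lambda\le\sigma$ and $\alpha=\lambda D_*^{-m/d}/\sigma$. Then

$$
\alpha^2N=\frac{\lambda^2D_*}{\sigma^2},\qquad \alpha^2L=\frac{\lambda^2D_*}{\sigma^2s}\le1 .
$$

For each $r$, the events $E_{r,i}=\{\|\widehat f_r-f_i\|<c_2\lambda D_*^{-m/d}\}$ are disjoint in $i$. Thus $M^{-1}\sum_i\mathbb P_0(E_{r,i})^{1/2}\le M^{-1/2}$. Lemma S1.2 and a union bound give

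$$
\frac1M\sum_i\mathbb P_{f_i}\big(\exists r:\ E_{r,i}\text{ holds and }|\kappa_r(S)|\le s\big)
\le R\Big(e^{(C\lambda^2/\sigma^2-c_1/2)D_*}+e^{-s}\Big).
$$

Choose $\lambda$ so that $C\lambda^2/\sigma^2\le c_1/4$. Since $s\ge D_*$ and $\log R\le cD_*$, the right side is at most $2e^{-cD_*}$ when $c$ is small enough. Some $f_i$ therefore satisfies the conclusion, because $D_*^{-2m/d}=N^{-2m/(2m+d)}$. ∎
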